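# ADMM with Estimated Constraints: a Scaling Limit and Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the constraints of a convex program are estimated from noisy measurements, the Alternating Direction Method of Multipliers (ADMM) can be run with one iteration per measurement. We determine what this iteration computes when the estimate is a running average of bounded i.i.d. measurements, whose errors are not summable. The cost is convex with bounded domain. The constraints are linear equations of full row rank, with matrix and right-hand side affine in the parameter. Neither a Slater condition nor the existence of a Lagrange multiplier is assumed. We prove that the rescaled multipliers converge to a dual ascent flow on a cone of Farkas certificates, driven by the estimation error. This gives the limit law of the time-averaged optimisation error, and a necessary and sufficient condition for consistency, meaning that this error vanishes in probability. The iteration is always consistent if only the right-hand side is uncertain. It is consistent whenever solving each estimated problem exactly is, and in strictly more cases. If all constraint data are noisy, it is consistent if and only if a Slater-type condition holds or the cost is constant on the feasible set. For finite convex costs on polytopes, these criteria also govern the last iterate.

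*Keywords:* Convex optimisation, uncertain systems, ADMM, ill-posed constraints, limit theorems.

## 1. INTRODUCTION

An optimal control problem for an identified plant has estimates in its constraint matrix. One can solve the estimated problem exactly whenever new data arrive, or let a solver and an estimator advance together. The second option is cheaper. We ask whether it reaches the right answer, and how its reliability compares with that of the first.

We study the problem

$$\min_{x,z}\ f(x;p)+g(z)\quad\text{subject to}\quad x-z=0, \tag{1}$$

$$f(x;p)=q(x)+\mathcal I_{\{A(p)x=b(p)\}}(x),\qquad q(x)=\tfrac12x^\top Qx+c^\top x,\quad Q\succeq0,$$

where $g$ is closed, proper and convex. The true parameter $\bar p$ is unknown, and iteration $k$ of ADMM uses an estimate $\hat p^k=\bar p+\delta^k$. For a running average, $\delta^k$ has order $k^{-1/2}$.

Pan and Cannon (2023) propose this scheme, called ADMM-PU, for polyhedral constraints with an uncertain right-hand side. Their convergence theorem assumes $\sum_k\|\delta^k\|<\infty$, in line with the inexact theory of Eckstein and Bertsekas (1992). In their simulations the iteration also follows the exactly solved problem when the estimator is a running average, a case outside their theorem. Their motivating application, plant identification, also puts errors in the matrix.

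Other analyses allow more general uncertainty but assume that the solver has a fixed point. Ahmadi et al. (2016) treat augmented Lagrangian methods with a linearly convergent estimator and an attained dual optimum. Dey et al. (2026) treat variational inequalities with estimated constraints under Slater's condition. Simonetto (2017) bounds the tracking error of averaged operators in terms of the motion of their fixed points.

Without a Slater-type condition, arbitrarily small data errors can make the problem infeasible or change its value by a fixed amount (see Robinson, 1977, for linear programs). This situation is common: most NETLIB problems are ill-posed as originally formulated (Ordóñez and Freund, 2003). The theory of iterative regularisation shows that stopping after $k$ iterations protects against an error $\delta$ if $k\|\delta\|^2\to0$ (Engl et al., 1996; Molinari et al., 2021). One iteration per measurement makes $k\|\delta^k\|^2$ of order one, so it lies exactly where this rule gives no answer.

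This paper resolves that critical case under Assumption 1 below, which requires a bounded domain and full row rank. The multipliers can grow like $\sqrt k$. Multiplied by a matrix error of order $k^{-1/2}$, they then exert a force of order one on the decisions. Theorem 4 identifies the limiting dynamics, and Theorem 5 treats the last iterate for costs on polytopes. Theorems 6 and 7 decide when the force causes a persistent error.

Our starting inequality is the usual Lyapunov estimate for ADMM (Boyd et al., 2010). The limit is identified through integral inequalities, as in the theory of monotone evolution equations (Brezis, 1973). The linearised constraints in Theorem 7 are familiar from perturbation analysis (Pervozvanskii and Gaitsgori, 1988; Bonnans and Shapiro, 2000). To our knowledge, the scaling limit and the resulting consistency criteria are new.

### 1.1 Notation

$\|\cdot\|$ is the Euclidean or induced norm, and $\mathcal I_{\mathcal S}$ is the indicator function of $\mathcal S$. The dual of a cone $Y$ is $Y^*=\{\omega\mid\eta^\top\omega\ge0\ \ \forall\eta\in Y\}$. The space $\mathcal H$ consists of the continuous maps $h:(0,1]\to\mathbb R^m$ with $\|h\|_1:=\int_0^1\|h(t)\|\,dt<\infty$. Constants $C$ may change from line to line, but never depend on the iteration counter $k$ or the horizon $N$.

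## 2. PROBLEM FORMULATION

Write $A=A(\bar p)\in\mathbb R^{l\times n}$, $b=b(\bar p)$, $F=q+g$ and $\mathcal D=\operatorname{dom}g$.

**Assumption 1.**

(a) $\mathcal D$ is bounded and $\mathcal X:=\{x\in\mathcal D\mid Ax=b\}$ is non-empty.

(b) The estimates lie in a compact convex set $\mathcal P\subset\mathbb R^m$ with $\bar p$ in its interior.

(c) $A(p)$ and $b(p)$ are affine in $p$, and $A(p)$ has full row rank for all $p\in\mathcal P$.

The dynamics of a linear plant always satisfy the rank condition. Inequalities and redundant equations can be brought into this form by adding one bounded slack variable per row and placing its bounds in $g$. Our results concern that splitting, rather than one which projects directly onto an estimated polyhedron.

For a fixed penalty parameter $\gamma>0$, ADMM-PU is

$$x^{k+1}=\mathbf{prox}_{\gamma f(\cdot;\hat p^k)}(z^k-u^k),\qquad z^{k+1}=\mathbf{prox}_{\gamma g}(x^{k+1}+u^k),\qquad u^{k+1}=u^k+x^{k+1}-z^{k+1}. \tag{2}$$

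It starts from $z^0=\mathbf{prox}_{\gamma g}v^0$ and $u^0=v^0-z^0$, for a fixed $v^0$. Multiplying the constraints by a constant invertible matrix does not affect (2), so we take $AA^\top=I$.

Let $\mathrm{obj}^*=\min_{\mathcal X}F$, and let $\mathcal X^*$ be the compact convex set of minimisers. With $\mathrm{obj}^k=q(x^k)+g(z^k)$ and $r^k=x^k-z^k$, the time-averaged error is

$$\mathcal E_N=\frac1N\sum_{k=1}^N\big(|\mathrm{obj}^k-\mathrm{obj}^*|+\|r^k\|\big).$$

Define the affine matrix function $B$, and a constant $\beta$, by

$$A(\bar p+\delta)x-b(\bar p+\delta)=Ax-b+B(x)\delta,\qquad \beta=\sup_{x\in\mathcal D}\|B(x)\|.$$

The cone of Farkas certificates is

$$Y=\{y\in\mathbb R^l\mid y^\top(Ax-b)\ge0\ \ \forall x\in\mathcal D\}.$$

By the supporting hyperplane theorem, $Y=\{0\}$ exactly when the Slater-type condition $b\in\operatorname{int}(A\mathcal D)$ holds.

For $h\in\mathcal H$, the *limit system* asks for a measurable $x$ and an absolutely continuous $y:[0,1]\to Y$, with $y(0)=0$, such that for almost every $t$,

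$$x(t)\in\operatorname*{argmin}_{w\in\mathcal X}\ \big\{F(w)+y(t)^\top B(w)h(t)\big\}, \tag{3a}$$

$$\omega(t):=\gamma\dot y(t)-B(x(t))h(t)\in Y^*,\qquad y(t)^\top\omega(t)=0. \tag{3b}$$

This is projected ascent over $Y$ for the dual function

$$\phi(y,h)=\min_{w\in\mathcal X}\{F(w)+y^\top B(w)h\}.$$

Note that

$$|\phi(y,h)-\phi(y',h')|\le\beta\big(\|y-y'\|\|h\|+\|y'\|\|h-h'\|\big). \tag{4}$$

Existence of a solution to (3) is part of Theorem 4.

**Lemma 1.** *For any solution of (3),*

$$J(h):=\int_0^1F(x(t))\,dt=\int_0^1\phi(y(t),h(t))\,dt-\frac\gamma2\|y(1)\|^2. \tag{5}$$

*The path $y$ and the value $J(h)$ are determined by $h$. They depend continuously on $h$ in the norm $\|\cdot\|_1$, with the uniform norm on $y$. Moreover,*

$$0\le J(h)-\mathrm{obj}^*\le\beta^2\|h\|_1^2/\gamma. \tag{6}$$

**Proof.** By (3b), $\gamma y^\top\dot y=y^\top B(x)h$. This gives $\max_t\|y\|\le\beta\|h\|_1/\gamma$ and, together with (3a), identity (5). The bounds (6) follow from $x(t)\in\mathcal X$ and $\phi(y,h)\le\mathrm{obj}^*+\beta\|y\|\|h\|$.

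Let $(x',y')$ solve (3) for $h'$. Adding the two optimality inequalities from (3a) gives

$$y^\top(B(x)-B(x'))h\le y'^\top(B(x)-B(x'))h'.$$

Since also $(y-y')^\top(\omega-\omega')\le0$,

$$\gamma(y-y')^\top(\dot y-\dot y')\le(y-y')^\top\big(B(x)h-B(x')h'\big)\le\beta(\|y\|+\|y'\|)\|h-h'\|.$$

Integration proves uniqueness and continuity of $y$. The same properties of $J$ follow from (4) and (5). □

## 3. ADMM AT THE STATISTICAL SCALE

Put $A_k=A(\hat p^k)$, $\Pi=I-A^\top A$, and

$$\lambda^k=u^k/\gamma,\qquad \mu^k=-A\lambda^k,\qquad \pi^k=\Pi\lambda^k.$$

Then $\|\lambda^k\|^2=\|\mu^k\|^2+\|\pi^k\|^2$, $\lambda^k\in\partial g(z^k)$ and $r^{k+1}=\gamma(\lambda^{k+1}-\lambda^k)$. The $x$-update has a multiplier $\nu^{k+1}$ satisfying

$$\nabla q(x^{k+1})+\lambda^{k+1}+\gamma^{-1}(z^{k+1}-z^k)+A_k^\top\nu^{k+1}=0. \tag{7}$$

Feasibility of $x^{k+1}$ for the estimated equations gives

$$\gamma(\mu^{k+1}-\mu^k)=Az^{k+1}-b+B(x^{k+1})\delta^k. \tag{8}$$

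**Lemma 2.** *Under Assumption 1, for every $w\in\mathcal D$,*

$$\begin{aligned}\frac\gamma2\big(\|\lambda^{k+1}\|^2-\|\lambda^k\|^2\big)&+\frac{\|z^{k+1}-w\|^2-\|z^k-w\|^2+\|r^{k+1}\|^2}{2\gamma}+\mathrm{obj}^{k+1}\\&\le F(w)+(\nu^{k+1})^\top\big(Aw-b+B(w)\delta^k\big).\end{aligned} \tag{9}$$

*Furthermore, for every $K\ge1$,*

$$\max_{k\le K}\|\lambda^k\|^2+\sum_{k=1}^K\big(\|r^k\|^2+|\mathrm{obj}^k|\big)\le C\Big[K+\Big(\sum_{k<K}\|\delta^k\|\Big)^2\Big]. \tag{10}$$

**Proof.** Add the subgradient inequalities for $q$ at $x^{k+1}$ and $g$ at $z^{k+1}$, and use (7):

$$\begin{aligned}\mathrm{obj}^{k+1}-F(w)\le{}&-(\lambda^{k+1})^\top r^{k+1}-\gamma^{-1}(z^{k+1}-z^k)^\top(r^{k+1}+z^{k+1}-w)\\&+(\nu^{k+1})^\top\big(Aw-b+B(w)\delta^k\big).\end{aligned}$$

Monotonicity of $\partial g$ gives $(z^{k+1}-z^k)^\top r^{k+1}\ge0$. Completing squares in the two remaining products gives (9).

The $z^k$ are bounded and $F$ is bounded below. Hence

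$$\mathrm{obj}^k\ge F(z^k)-C\|r^k\|\ge-C(1+\|r^k\|).$$

By (7), the rank condition and compactness of $\mathcal P$,

$$\|\nu^{k+1}\|\le C\big(1+\|\lambda^{k+1}\|+\|r^{k+1}\|\big). \tag{11}$$

Take $w\in\mathcal X$ in (9), and absorb the terms linear in $\|r^{k+1}\|$ using boundedness of $\delta^k$:

$$\frac\gamma2\big(\|\lambda^{k+1}\|^2-\|\lambda^k\|^2\big)+\frac{\|r^{k+1}\|^2}{4\gamma}+|\mathrm{obj}^{k+1}|\le C+C\|\delta^k\|\|\lambda^{k+1}\|.$$

Summing, and applying Young's inequality to $\max_{k\le K}\|\lambda^k\|\sum_{k<K}\|\delta^k\|$, proves (10). □

We now rescale a run of length $N$ to the unit interval. For $t\in[k/N,(k+1)/N)$, set $h_N(t)=\sqrt N\,\delta^k$, and let $x_N,z_N,r_N,\mathrm{obj}_N$ take the values of the corresponding sequences at index $k+1$. Let $y_N$ be the piecewise linear function with $y_N(k/N)=\mu^k/\sqrt N$. The estimates may depend on $N$, and $N$ may run through any increasing sequence.

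**Assumption 2.** There is $h\in\mathcal H$ such that $\|h_N-h\|_1\to0$ and $h_N\to h$ uniformly on $[\tau,1)$ for every $\tau>0$.

**Lemma 3.** *Under Assumptions 1 and 2, $\max_{k\le N}\|\lambda^k\|\le C\sqrt N$. For each $\tau>0$, the vectors $x^{k+1}$, $r^{k+1}$, $\pi^k$, $\pi^{k+1}$ and $\nu^{k+1}-\mu^{k+1}$ are bounded uniformly over $\tau N\le k<N$ and large $N$.*

**Proof.** By (10) and (11), $\lambda^k$, $r^k$, $x^k$ and $\nu^k$ are $O(\sqrt N)$. For $k\ge\tau N/2$ we have $\delta^k=O(N^{-1/2})$. Thus $(A_k-A)^\top\nu^{k+1}$ is bounded, and so is $\mu^{k+1}-\mu^k$ by (8).

Apply $\Pi$ to (7) and substitute

$$x^{k+1}=z^{k+1}+\gamma(\pi^{k+1}-\pi^k)-\gamma A^\top(\mu^{k+1}-\mu^k).$$

With $M=\gamma\Pi Q\Pi\succeq0$, the result is

$$(I+M)\pi^{k+1}=M\pi^k+O(1).$$

Since $\|(I+M)^{-1}M\|<1$, an initial value of size $O(\sqrt N)$ has decayed to $O(1)$ by step $\tau N$. This bounds $\pi^k$, and hence $r^{k+1}$ and $x^{k+1}$. Applying $A$ to (7) then bounds $\nu^{k+1}-\mu^{k+1}$. □

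**Theorem 4.** *Under Assumption 1, system (3) has a solution for every $h\in\mathcal H$. If Assumption 2 also holds, then as $N\to\infty$:*

*(i) $y_N\to y$ uniformly on $[0,1]$;*

*(ii) $\frac1N\sum_{k=1}^N\|r^k\|^2\to0$ and $\frac1N\sum_{k=1}^NF(z^k)\to J(h)$;*

*(iii) $\mathcal E_N\to J(h)-\mathrm{obj}^*$.*

**Proof.** There are four parts. Constants in Parts I and II may depend on a fixed $\tau>0$.

*Part I (two integral inequalities).* Let $\tau\le s\le t\le1$ and $w\in\mathcal X$. Sum (9) over the steps meeting $[s,t]$ and divide by $N$. By Lemma 3, replacing $\|\lambda^k\|^2/N$ by $\|y_N\|^2$, and $\nu^{k+1}/\sqrt N$ by $y_N$, causes an error tending to zero. So does trimming the two end steps, because $\mathrm{obj}_N$ is bounded below there. Uniformly in $s$ and $t$,

$$\frac\gamma2\big(\|y_N(t)\|^2-\|y_N(s)\|^2\big)+\int_s^t\Big(\mathrm{obj}_N+\frac{\|r_N\|^2}{2\gamma}\Big)\le\int_s^t\big(F(w)+y_N^\top B(w)h_N\big)+o(1). \tag{12}$$

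Equation (8) reads $\gamma\dot y_N=\sqrt N(Az_N-b)+B(x_N)h_N$. As $z_N$ takes values in $\mathcal D$,

$$\gamma\,\eta^\top\big(y_N(t)-y_N(s)\big)\ge\int_s^t\eta^\top B(x_N)h_N\qquad\forall\eta\in Y. \tag{13}$$

Subtracting (13) from (12) shows that, for $\eta$ in any bounded subset of $Y$,

$$\|y_N(t)-\eta\|^2\le\|y_N(s)-\eta\|^2+C(t-s)+o(1). \tag{14}$$

*Part II (compactness).* Let $R$ bound all the $\|y_N\|$, and fix $\epsilon>0$. Each point $y\notin Y$ satisfies $y^\top(Aw-b)<0$ for some $w\in\mathcal D$. By compactness, there are $w_1,\dots,w_j\in\mathcal D$ and $\theta>0$ such that

$$\|y\|\le R,\quad\mathbf{dist}(y,Y)\ge\epsilon\quad\Longrightarrow\quad\min_iy^\top(Aw_i-b)\le-\theta.$$

Call a step $k\in[\tau N,N)$ *bad* if $\mathbf{dist}(\mu^{k+1}/\sqrt N,Y)\ge\epsilon$. Use (9) with the appropriate $w_i$ at bad steps, and with a fixed $w\in\mathcal X$ otherwise. Lemma 3 gives

$$\frac\gamma2\big(\|\lambda^{k+1}\|^2-\|\lambda^k\|^2\big)\le C_\epsilon-\theta\sqrt N\,\mathbf 1\{k\text{ is bad}\}.$$

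Summation shows that only $O(\sqrt N)$ steps are bad.

For $2\tau\le s\le t\le1$, we can therefore find $s'\in[s-O(N^{-1/2}),s]$ and $\eta\in Y$ with $\|y_N(s')-\eta\|<\epsilon$. Applying (14) from $s'$ to $s$, and from $s'$ to $t$, gives

$$\|y_N(t)-y_N(s)\|\le2\sqrt{\epsilon^2+C(t-s)+o(1)},$$

where $C$ does not depend on $\epsilon$. Near the origin, (10) gives

$$\limsup_N\Big[\max_{t\le\tau}\|y_N(t)\|^2+\int_0^\tau\big(|\mathrm{obj}_N|+\|r_N\|^2\big)\Big]\le C\Big[\tau+\Big(\int_0^\tau\|h\|\Big)^2\Big], \tag{15}$$

with $C$ independent of $\tau$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $y_N$ converges uniformly to a continuous $y$. We have $y(0)=0$, and the count of bad steps shows that $y$ takes values in $Y$. We may also assume that $z_N$ converges weakly in $L^2$ to a function $x$.

*Part III (identification of the limit).* Integrals of $r_N$ over intervals are $O(N^{-1/2})$, since they telescope to increments of $\gamma\lambda^k/N$. Hence $x_N$ also converges weakly to $x$ on each $[\tau,1]$. From $Ax_N-b=-N^{-1/2}B(x_N)h_N$ we obtain $Ax(t)=b$ almost everywhere. Weak lower semicontinuity of the convex integrals of $q$ and $g$ gives, for $0<s<t\le1$,

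$$\int_s^tF(x)\le\liminf_N\int_s^t\mathrm{obj}_N. \tag{16}$$

Partition $[s,t]$. On each piece apply (12), with $w$ attaining $\phi(y,h)$ at the left endpoint. Add these inequalities, let $N\to\infty$, and then refine the partition. Since $y$ and $h$ are uniformly continuous on $[s,t]$ and $B$ is bounded on $\mathcal D$,

$$\frac\gamma2\big(\|y(t)\|^2-\|y(s)\|^2\big)+\limsup_N\int_s^t\Big(\mathrm{obj}_N+\frac{\|r_N\|^2}{2\gamma}\Big)\le\int_s^t\phi(y,h). \tag{17}$$

In particular, (16) and (17) show that $F(x)$ is locally integrable, so $x(t)\in\mathcal X$ almost everywhere. As $B$ is affine, (13) passes to the limit:

$$\gamma\,\eta^\top\big(y(t)-y(s)\big)\ge\int_s^t\eta^\top B(x)h\qquad\forall\eta\in Y. \tag{18}$$

Combine (16)–(18) with $F(x)+\eta^\top B(x)h\ge\phi(\eta,h)$ and (4), taking $\eta=y(s)$:

$$\frac\gamma2\|y(t)-y(s)\|^2\le\beta\int_s^t\|y(t')-y(s)\|\,\|h(t')\|\,dt'.$$

Maximising over intermediate times gives $\|y(t)-y(s)\|\le(2\beta/\gamma)\int_s^t\|h\|$. Thus $y$ is absolutely continuous.

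We can now differentiate. Inequality (18) says that $\omega=\gamma\dot y-B(x)h\in Y^*$ almost everywhere, so $y^\top\omega\ge0$. Inequalities (16) and (17) give

$$\gamma y^\top\dot y+F(x)\le\phi(y,h)\le F(x)+y^\top B(x)h. \tag{19}$$

The first expression in (19) exceeds the last by $y^\top\omega\ge0$. Both inequalities are therefore equalities, and $(x,y)$ solves (3). Uniqueness in Lemma 1 proves (i) for the whole sequence.

For an arbitrary $h\in\mathcal H$, choose $\delta^k=N^{-1/2}h((k+1)/N)$ when $k\ge\tau_NN$, and $\delta^k=0$ otherwise. If $\tau_N\to0$ slowly enough, these estimates lie in $\mathcal P$ and satisfy Assumption 2. This proves existence.

*Part IV (the error).* Equality in (19) turns (17) into

$$\limsup_N\int_\tau^1\Big(\mathrm{obj}_N+\frac{\|r_N\|^2}{2\gamma}\Big)\le\int_\tau^1F(x).$$

Compare with (16), and let $\tau\to0$ using (15). This gives

$$\int_0^1\|r_N\|^2\to0,\qquad\int_0^1\mathrm{obj}_N\to J(h).$$

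The limits do not depend on the subsequence. Since $|\mathrm{obj}^k-F(z^k)|\le C(\|r^k\|+\|r^k\|^2)$, (ii) follows.

Finally, $\|Az^k-b\|\le C(\|r^k\|+\|\delta^{k-1}\|)$, whose time average tends to zero. By lower semicontinuity and boundedness of $\mathcal D$, for each $\epsilon>0$ we have $F(z)\ge\mathrm{obj}^*-\epsilon$ whenever $\|Az-b\|$ is small enough. As $F$ is bounded below, the negative part of $\mathrm{obj}^k-\mathrm{obj}^*$ has vanishing time average. This proves (iii). □

For polyhedral domains, no averaging is needed. Let $\mathcal X_1(h)$ be the set of minimisers in (3a) at $t=1$.

**Assumption 3.** $g=g_0+\mathcal I_{\mathcal D}$, where $g_0:\mathbb R^n\to\mathbb R$ is convex and $\mathcal D$ is a polytope.

**Theorem 5.** *Under Assumptions 1–3, $\mathbf{dist}(z^N,\mathcal X_1(h))\to0$ and $r^N\to0$.*

**Proof.** Let $e$ be the gradient of the affine function $w\mapsto y(1)^\top B(w)h(1)$. Let $T$ be the Douglas–Rachford operator for the true constraints and the cost $F(w)+e^\top w$. Thus $Tv=v+x-z$, where $z=\mathbf{prox}_{\gamma g}v$ and

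$$x=\operatorname*{argmin}_{Aw=b}\Big\{q(w)+e^\top w+\frac1{2\gamma}\|w-2z+v\|^2\Big\}. \tag{20}$$

The map $T$ is firmly non-expansive (Eckstein and Bertsekas, 1992). It has fixed points because $g_0$ is finite and all constraints are linear, and $\mathbf{prox}_{\gamma g}$ maps them into $\mathcal X_1(h)$. Write $d(v)=\mathbf{dist}(v,\mathbf{Fix}\,T)$.

We first show that $v_j-Tv_j\to0$ implies $d(v_j)\to0$, even for unbounded $v_j$. Write $v_j=z_j+\gamma(\xi_j+\zeta_j)$, with $\xi_j\in\partial g_0(z_j)$ and $\zeta_j$ normal to $\mathcal D$ at $z_j$. Any subsequence has a further one with $z_j\to z$ and $\xi_j\to\xi\in\partial g_0(z)$. Eventually $\zeta_j$ lies in the polyhedral normal cone $\mathcal N$ of $\mathcal D$ at $z$. By (20), $Az=b$ and

$$\Pi\zeta_j\to\sigma:=-\Pi(\nabla q(z)+e+\xi).$$

Since $\Pi\mathcal N$ is closed, the polyhedron $\{\zeta\in\mathcal N\mid\Pi\zeta=\sigma\}$ is non-empty. By the error bound of Hoffman (1952), the distance from $\zeta_j$ to it tends to zero. Each of its points gives a fixed point $z+\gamma(\xi+\zeta)$, which proves the claim.

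Firm non-expansiveness gives $d(Tv)^2\le d(v)^2-\|v-Tv\|^2$. For each $\epsilon>0$, the claim therefore provides $\theta\in(0,\epsilon)$ such that $d(Tv)\le\epsilon-2\theta$ whenever $d(v)=\epsilon$. If $d(v)>\epsilon$, apply this at the point with $d=\epsilon$ on the segment from $v$ to its projection onto $\mathbf{Fix}\,T$. Non-expansiveness yields $d(Tv)\le d(v)-2\theta$.

Now put $v^k=z^k+u^k$. By (7), $x^{k+1}$ solves (20) at $v^k$, with $e$ replaced by $(A_k-A)^\top\nu^{k+1}$ and $b$ replaced by $b-B(x^{k+1})\delta^k$. The solution of (20) is affine in $(e,b)$, with a linear part independent of $v$. Hence

$$\|v^{k+1}-Tv^k\|\le C\big(\|(A_k-A)^\top\nu^{k+1}-e\|+\|B(x^{k+1})\delta^k\|\big).$$

By Lemma 3, Theorem 4(i) and continuity of $h$ at $1$, the right-hand side is at most $\theta$ for $(1-\tau)N\le k<N$, if $\tau$ is small and $N$ is large. On these steps,

$$d(v^{k+1})\le\max\{d(v^k)-\theta,\ 2\epsilon\}.$$

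The initial distance is $O(\sqrt N)$, so $d(v^{N-1})$ and $d(v^N)$ are at most $2\epsilon$ for large $N$. Consequently $\mathbf{dist}(z^N,\mathcal X_1(h))\le2\epsilon$. Since $I-\mathbf{prox}_{\gamma g}$ is non-expansive, also $\|r^N\|\le\|v^N-v^{N-1}\|\le3\epsilon$. □

## 4. CONSISTENCY WITH A RUNNING AVERAGE

Let

$$\hat p^k=\frac1{k+1}\sum_{i=0}^kp^i_{\rm meas}, \tag{21}$$

where the measurements are i.i.d. in $\mathcal P$, with mean $\bar p$ and covariance $\Sigma\succ0$. We call ADMM-PU *consistent* if $\mathcal E_N\to0$ in probability. Let $W$ be a Brownian motion with covariance $\Sigma$, and put $h_W(t)=W(t)/t$. Then $h_W\in\mathcal H$ almost surely, because $\mathbb E\|h_W\|_1<\infty$.

**Theorem 6.** *Under Assumption 1 with the estimator (21), $\mathcal E_N$ converges in distribution to $J(h_W)-\mathrm{obj}^*$. ADMM-PU is consistent if and only if*

$$J(h)=\mathrm{obj}^*\quad\text{for all }h\in\mathcal H. \tag{22}$$

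*Condition (22) is independent of $\gamma$ and $\Sigma$. Under Assumption 3 it is also equivalent to $\mathbf{dist}(z^N,\mathcal X^*)\to0$ in probability.*

**Proof.** By Donsker's theorem and the Skorokhod representation (Billingsley, 1999), we may realise the runs for different $N$ on one probability space so that the rescaled partial sums converge uniformly to $W$ almost surely. Then $h_N\to h_W$ uniformly on each $[\tau,1)$. Also,

$$\mathbb E\int_0^\tau\|h_N\|\le2\sqrt{(\tau+1/N)\operatorname{tr}\Sigma},$$

so $\|h_N-h_W\|_1\to0$ in probability. Every subsequence thus has a further subsequence satisfying Assumption 2 almost surely. Theorem 4 gives the limit law.

The support of the centred Gaussian element $h_W$ in $L^1$ is the closure of its Cameron–Martin space (Bogachev, 1998). That space contains all smooth functions with compact support in $(0,1)$, so the support is all of $L^1$. By continuity of $J$, we have $J(h_W)=\mathrm{obj}^*$ almost surely if and only if (22) holds.

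If $(x,y)$ solves (3) for $(\gamma,h)$, then $(x,y/a)$ solves it for $(a^2\gamma,ah)$, for any $a>0$. Hence (22) does not depend on $\gamma$. It does not involve $\Sigma$.

Now impose Assumption 3 and suppose (22) holds. For every $h$, $x(t)\in\mathcal X^*$ almost everywhere. Letting $t\to1$ shows that $\mathcal X_1(h)$ meets $\mathcal X^*$. Suppose it also contains some $w\notin\mathcal X^*$, and put $\ell(\cdot)=y(1)^\top B(\cdot)h(1)$. Then

$$F(w)+\ell(w)=\mathrm{obj}^*+\min_{\mathcal X^*}\ell,\qquad\text{and hence}\qquad F(w)+2\ell(w)<\mathrm{obj}^*+2\min_{\mathcal X^*}\ell.$$

Choose $h'\in\mathcal H$ with $h'(1)=2h(1)$ and $\|h'-h\|_1$ small. By Lemma 1, $\mathcal X_1(h')$ then misses $\mathcal X^*$, a contradiction. So $\mathcal X_1(h)\subseteq\mathcal X^*$ for all $h$, and Theorem 5 gives convergence of the last iterate in probability.

Conversely, that convergence implies $\mathbb E|F(z^N)-\mathrm{obj}^*|\to0$, because $F$ is continuous on the compact set $\mathcal D$. Theorem 4(ii) then forces $J(h_W)=\mathrm{obj}^*$ almost surely. □

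To make (22) explicit, define for each direction $h_0\in\mathbb R^m$ the set of points that remain feasible to first order:

$$\mathcal X[h_0]=\{x\in\mathcal X\mid\eta^\top B(x)h_0\le0\ \ \forall\eta\in Y\}.$$

Let $\mathrm{opt}(p)$ be the optimal value of (1), with value $+\infty$ if it is infeasible. We call *exact re-solving* consistent if $\mathrm{opt}(\hat p^k)\to\mathrm{obj}^*$ in probability.

**Theorem 7.** *Under Assumption 1 with the estimator (21):*

*(i) ADMM-PU is consistent if $A(p)$ does not depend on $p$.*

*(ii) It is consistent if $\mathcal X[h_0]$ meets $\mathcal X^*$ for every $h_0$. This holds whenever exact re-solving is consistent.*

*(iii) It is inconsistent, for every $\gamma>0$, if some $\mathcal X[h_0]$ is non-empty and disjoint from $\mathcal X^*$.*

**Proof.** (i) Here $B$ is constant, so (3a) gives $x(t)\in\mathcal X^*$.

(ii) The hypothesis implies $\phi(\eta,h_0)\le\mathrm{obj}^*$ for all $\eta\in Y$ and all $h_0$. Then (5) and (6) give (22).

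Suppose exact re-solving is consistent, and fix $h_0$. By the central limit theorem, $\sqrt k\,\delta^k$ lies in any given neighbourhood of $h_0$ with probability bounded away from zero for large $k$. Thus there are $t_j\downarrow0$ and $h_j\to h_0$ with $\mathrm{opt}(\bar p+t_jh_j)\to\mathrm{obj}^*$. The corresponding minimisers $w_j$ satisfy

$$t_j\,\eta^\top B(w_j)h_j=-\eta^\top(Aw_j-b)\le0\qquad\forall\eta\in Y.$$

By lower semicontinuity of $F$, any cluster point of $(w_j)$ lies in $\mathcal X[h_0]\cap\mathcal X^*$.

(iii) The compact convex set $\{B(x)h_0\mid x\in\mathcal X^*\}$ is disjoint from the closed cone $-Y^*$. Separation gives $\eta\in Y$ with $\eta^\top B(x)h_0\ge1$ on $\mathcal X^*$. Choose $\tilde x\in\mathcal X[h_0]$, and let $h(t)=\alpha t^{-1/2}h_0$ with $\alpha>0$. Then $\phi(y(t),h(t))\le F(\tilde x)$, so (5) and (6) yield

$$\frac\gamma2\|y(1)\|^2\le F(\tilde x)-\mathrm{obj}^*,$$

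independently of $\alpha$. If $J(h)=\mathrm{obj}^*$, then $x(t)\in\mathcal X^*$ almost everywhere, and (3b) gives

$$\gamma\,\eta^\top y(1)\ge\int_0^1\eta^\top B(x)h\ge2\alpha.$$

These bounds are incompatible for large $\alpha$, so (22) fails. □

**Corollary 8.** *Take the setting of Theorem 7.*

*(a) Suppose $g$ is bounded on $\mathcal D$ and (1) is feasible for all $p$ near $\bar p$. Then ADMM-PU is consistent if and only if every $\mathcal X[h_0]$ meets $\mathcal X^*$.*

*(b) Suppose every affine map $\mathcal X\to\mathbb R^l$ has the form $x\mapsto B(x)h_0$, as happens when all entries of $A$ and $b$ are components of $p$. Then ADMM-PU is consistent if and only if $b\in\operatorname{int}(A\mathcal D)$ or $F$ is constant on $\mathcal X$.*

**Proof.** (a) A closed function bounded on its bounded domain has compact domain. As in the proof of Theorem 7(ii), feasible points for $\bar p+th_0$ have a cluster point in $\mathcal X[h_0]$ as $t\downarrow0$. So every $\mathcal X[h_0]$ is non-empty, and parts (ii) and (iii) cover all cases.

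(b) If $Y=\{0\}$, Theorem 7(ii) applies. If $F$ is constant on $\mathcal X$, (22) is immediate. Otherwise choose $\eta\in Y\setminus\{0\}$, $\tilde x\in\mathcal X\setminus\mathcal X^*$, and $a$ with $a^\top(x-\tilde x)>0$ on $\mathcal X^*$. Choose $h_0$ so that $B(x)h_0=\eta\,a^\top(x-\tilde x)$ on $\mathcal X$. Then $\mathcal X[h_0]$ contains $\tilde x$ and misses $\mathcal X^*$, so Theorem 7(iii) applies. □

**Remark 9.** Under Assumption 1, any estimator with $\delta^k=o(k^{-1/2})$ satisfies Assumption 2 with $h=0$, so $\mathcal E_N\to0$. This rate is sharp for every problem covered by Theorem 7(iii). Taking $\delta^k=\alpha k^{-1/2}h_0$ for large $k$ gives the function $h$ used in that proof, and $\mathcal E_N$ has a positive limit when $\alpha$ is large.

**Remark 10.** No fixed penalty parameter removes an inconsistency. By (6), however, the mean of the limiting error is at most $\beta^2\,\mathbb E\|h_W\|_1^2/\gamma$. A weaker penalty, meaning a larger $\gamma$, therefore makes it as small as desired.

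## 5. EXAMPLES

*Example 1 (a terminal constraint).* A control pulse sets the state $\xi_0$ of a scalar plant, which then evolves freely for $H$ steps. Consider

$$\min\ \tfrac12(\xi_0-1)^2\quad\text{subject to}\quad\xi_{i+1}=p\,\xi_i\ \ (0\le i<H),\qquad\xi_H=0,\qquad|\xi_i|\le2.$$

Place the dynamics in $f$, and the cost, bounds and terminal condition in $g$. Let $\bar p=0$ and $\mathcal P=[-1,1]$, and let the measurements have a density. Assumptions 1 and 3 hold.

The true solution has $\xi_0=1$ and cost zero. For every $p\ne0$, the terminal condition forces $\xi_0=0$. Exact re-solving therefore returns the wrong decision and cost $1/2$, almost surely, at every sample size.

Here $Y$ is the last coordinate axis and $\eta^\top B(\xi)h_0=-\eta_Hh_0\xi_{H-1}$. If $H\ge2$, this vanishes on $\mathcal X$. By Theorems 6 and 7(ii), ADMM-PU is consistent and its last iterate converges in probability to the true solution. It thus succeeds in strictly more cases than exact re-solving.

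If $H=1$, then $\mathcal X[h_0]=\{0\}$ for $h_0\ne0$, and ADMM-PU is inconsistent too. The limit system is

$$\xi_0(t)=\operatorname{sat}\big(1+y(t)h_W(t)\big),\qquad\gamma\dot y(t)=-h_W(t)\,\xi_0(t),\qquad y(0)=0,$$

where $\operatorname{sat}$ is projection onto $[-2,2]$. By Theorem 5 and the coupling used for Theorem 6, the computed decision converges in distribution to $\xi_0(1)$.

*Example 2 (a saturated supplier).* Three suppliers with outputs $x\in[0,1]^3$ and a finite, strictly convex cost meet two demands, $x_1=p_1$ and $x_2+x_3=p_2$. Both true demands equal one, so the first supplier runs at capacity and $Y\ne\{0\}$.

If only the demands are measured, the estimated problem is infeasible with probability tending to $1/2$. The last iterate of ADMM-PU nevertheless converges in probability, by Theorems 6 and 7(i). If all six entries of the constraint matrix are also measured with small independent noise, Corollary 8(b) shows that convergence fails, however small the noise variance.

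## 6. CONCLUSIONS

For convex problems with bounded domain and estimated linear equations of full row rank, ADMM with one iteration per measurement has a scaling limit: a dual ascent flow on the cone of Farkas certificates. The flow determines the limiting time-averaged error and decides whether it vanishes. In this sense, combining estimation with optimisation is at least as reliable as solving each estimated problem exactly, and sometimes more so. The robustness observed by Pan and Cannon (2023) holds throughout this class when only the right-hand side is uncertain. It can fail when the matrix is uncertain, and Corollary 8 says exactly when in two broad cases.

Some questions remain. Our stochastic results give convergence in probability or in distribution, without a rate. We prove last-iterate convergence only for finite convex costs on polytopes. Unbounded domains are also not covered, since there a persistent tilt of the cost could make the limiting problem unbounded.
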